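# Ratio Limit Theorems for Products of Empirical Measures, and the Range of the Bootstrap for Monotone Statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\Gamma_n$ be the empirical measure of $n$ independent uniform $(0,1)$ variables. Its $m$-fold product $\Gamma_n^m$ is the law of a bootstrap sample of size $m=m_n$. We study $\Gamma_n^m(A)/|A|$ for lower sets $A\subset[0,1]^m$ of volume $|A|\ge a_n$, where $0<a_n\le 1/2$.

1. The ratio tends to 1 in probability uniformly in $A$ if and only if $na_n/m\to\infty$ and $(m/n)\log n\log(1/a_n)\to0$. We also find exact almost sure limits in the boundary regimes.
2. It tends to 1 in probability along every nonrandom sequence of such sets if and only if $na_n/m\to\infty$ and $(m/n)^2\log n\log(1/a_n)\to0$. Hence resampling $m$ out of $n$ real observations with replacement is consistent for every coordinatewise increasing statistic and every population exactly when $m=o(n/\sqrt{\log n})$.
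3. The minimax error in estimating the probabilities of all lower sets under a product measure has order $\min\{1,(m\log(2m)/n)^{1/2}\}$.

## 1. Introduction and Statement of Results

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $(0,1)$. We write $\Gamma_n$ both for the empirical measure of the first $n$ variables and for its distribution function, and $I$ for the uniform law. A Borel set $A\subset[0,1]^m$ is a *lower set* if $x\in A$ and $0\le y\le x$ coordinatewise imply $y\in A$. Its volume is $|A|$.

Given integers $m=m_n\ge1$ and numbers $0<a=a_n\le1/2$, put

$$R_n^+=\sup_{|A|\ge a}\frac{\Gamma_n^m(A)}{|A|},\qquad R_n^-=\inf_{|A|\ge a}\frac{\Gamma_n^m(A)}{|A|},\qquad D_n=\sup_A\big|\Gamma_n^m(A)-|A|\big|,$$

where $A$ ranges over lower sets. Only finitely many traces on the support of $\Gamma_n^m$ occur, and it follows that these quantities are measurable. With $\log_2n=\log\log n$, set

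$$\varepsilon=\varepsilon_n=\frac mn,\qquad \sigma_n^2=\varepsilon\log n,\qquad c_n=\frac{a}{\varepsilon\log_2n}.$$

For $m=1$ these are the classical ratios. Chang (1964) showed that $R_n^\pm\to_p1$ when $na\to\infty$. Wellner (1978), extending Kiefer (1972), showed that the convergence is almost sure when $a_n$ decreases and $c_n\to\infty$. For $c_n=d$ he obtained

$$\limsup R_n^+=\beta_d^+,\qquad\liminf R_n^-=\beta_d^-\qquad\text{a.s.}\tag{1}$$

Here $\beta_d^-<1<\beta_d^+$ solve $h(\beta)=1/d$, where $h(x)=x\log x-x+1$, with the convention $\beta_d^-=0$ for $d\le1$.

These theorems say how far into the tail a sample may stand in for its population, when the event of interest involves one draw. Usually the substitution is made in a function $T$ of many draws, such as a sum, an order statistic, the lifetime of a coherent system or a passage time through a network. If $T$ increases in each argument, the quantile transformation turns $\{T\le x\}$ into a lower set $A$. Its true probability is $|A|$, and its bootstrap estimate is $\Gamma_n^m(A)$. We determine how large $m$ and how small $|A|$ may be when nothing but monotonicity is assumed.

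Three lines of earlier work bear on this question. Alexander (1987) and Giné and Koltchinskii (2006) extended the ratio theorems to ordinary empirical measures on Vapnik–Chervonenkis and related classes. Here the measure is a product of growing order, and lower sets have infinite VC dimension for $m\ge2$.

For arbitrary statistics, resampling with replacement is valid when $m=o(\sqrt n)$. This cannot be improved, because a statistic may look for ties. Bickel, Götze and van Zwet (1997) allow $m=o(n)$ under a further hypothesis that ties have little effect. Resampling without replacement needs no such hypothesis; see Politis, Romano and Wolf (1999).

Guo, Huang and Zhang (2019) and Guo, Huang, Tang and Zhang (2021) compare a product of empirical measures, in stochastic order, with product measures close to the truth. For monotone problems this gives errors of order $(m/n)^{1/2}$ up to logarithmic factors. Holzman, Moran and Shlimovich (2026) study which classes of sets are uniformly estimable under product measures.

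We start from the comparison used by Guo, Huang and Zhang, with a choice that makes it exact. Let $f^+$ be the slope of the least concave majorant of $\Gamma_n$ on $[0,1]$, which is the estimator of Grenander (1956). Let $f^-$ be the slope of the greatest convex minorant. Both are probability densities. Put $\Lambda^\pm(x)=\prod_{j\le m}f^\pm(x_j)$.

**Lemma 1.** *For every lower set $A$, $\int_A\Lambda^-\le\Gamma_n^m(A)\le\int_A\Lambda^+$. For every $\lambda>0$,*

$$\sup_A\{\Gamma_n^m(A)-\lambda|A|\}=\int(\Lambda^+-\lambda)_+,\qquad \sup_A\{\lambda|A|-\Gamma_n^m(A)\}=\int(\lambda-\Lambda^-)_+ .$$

*The suprema are attained at $\{\Lambda^+>\lambda\}$ and $\{\Lambda^-<\lambda\}$.*

For $f=f^+$ or $f^-$ write

$$B(u)=\{|f-1|>u\},\qquad w_n(u)=\int_{B(u)}(1+f).$$

Let $\phi(y)=y^2$ for $|y|\le1/2$, and $\phi(y)=|y|-1/4$ otherwise. Throughout, $K$ and $c$ are positive absolute constants whose values may change.

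**Lemma 2.** *For either slope:*

(i) $Ew_n(u)\le K/(nu^2)$ *for* $0<u\le1/2$;

(ii) $\sup_{0<u\le1/2}u^2w_n(u)=O(n^{-1}\log_2n)$ *a.s.;*

(iii) $n\int\phi(f-1)\sim\log n$ *a.s.*

Part (iii) is an almost sure companion of the central limit theorem of Groeneboom and Pyke (1983) for $\int(f^+-1)^2$. Its logarithm plays no part when $m=1$. It produces the second condition in our first theorem.

**Theorem 1.** (i) *$R_n^+\to_p1$ and $R_n^-\to_p1$ hold together if and only if*

$$\frac{na_n}{m}\to\infty\qquad\text{and}\qquad\frac mn\,\log n\,\log\frac1{a_n}\to0.\tag{2}$$

(ii) *If (2) holds and $c_n\to\infty$, then $R_n^\pm\to1$ a.s. These conditions are also necessary whenever $c_n$ has a limit in $[0,\infty]$.*

To describe the boundary, let $\lambda^\pm(r)=(e^{\pm r}-1)/(\pm r)$, with $\lambda^\pm(0)=1$. For $\theta\ge0$ let $r^\pm\ge0$ solve $\lambda^\pm(r^\pm)=e^{\pm\theta}$. For $0<d<\infty$ define

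$$\beta^\pm(d,\theta)=\begin{cases}\beta_d^\pm,& d\,h(e^{\pm r^\pm})\le1,\\[2pt] e^{\pm\theta}\pm1/(d\,r^\pm),&\text{otherwise.}\end{cases}$$

**Theorem 2.** (i) *Suppose $a_n\to0$ and $2\sigma_n^2\log(1/a_n)\to\theta^2$, where $0\le\theta<\infty$. If $c_n\to d\in(0,\infty)$, then*

$$\limsup R_n^+=\beta^+(d,\theta),\qquad\liminf R_n^-=\beta^-(d,\theta)\qquad a.s.$$

*If $c_n\to\infty$, then $R_n^\pm\to e^{\pm\theta}$ a.s.*

(ii) *If $\sigma_n\to\sigma\in[0,\infty]$, then $D_n\to2\Phi(\sigma/2)-1$ a.s., where $\Phi$ is the standard normal distribution function. If also $0<\sigma<\infty$ and $a_n\to a_0>0$, then*

$$R_n^\pm\to a_0^{-1}\,\Phi\big(\Phi^{-1}(a_0)\pm\sigma\big)\qquad a.s.$$

*Example 1.* If $m=o(n/(\log n\log_2n))$ and $a_n=dm\log_2n/n$, then $\theta=0$. Thus (1) holds with unchanged constants, although the extrema now run over all lower sets in dimension $m$.

*Example 2.* Let $m\sim\theta^2n/(2\log n\log_2n)$ and $a_n=\theta^2/(2\log n)$, so that $d=1$. The upper limit of $R_n^+$ keeps its one-dimensional value $e$ for $0<\theta\le\log(e-1)$. It is strictly larger for greater $\theta$.

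The extremal sets in Lemma 1 depend on the data. A statistic chosen in advance tolerates larger resamples, and the next theorem says exactly how much larger.

**Theorem 3.** *The convergence $\Gamma_n^m(A_n)/|A_n|\to_p1$ holds for every nonrandom sequence of lower sets with $|A_n|\ge a_n$ if and only if*

$$\frac{na_n}{m}\to\infty\qquad\text{and}\qquad\Big(\frac mn\Big)^2\log n\,\log\frac1{a_n}\to0.\tag{3}$$

Let $F$ be any distribution on the line, and let $T:\mathbb R^m\to\mathbb R$ be Borel and nondecreasing in each argument. Both are nonrandom but may depend on $n$. Let $J_n$ be the distribution function of $T$ under $F^m$. Let $J_n^*$ be its distribution function under $m$ draws with replacement from an $F$-sample of size $n$.

**Corollary 1.** (i) *Under (3), $\sup\{|J_n^*(x)/J_n(x)-1|:J_n(x)\ge a_n\}\to_p0$.*

(ii) *We have $\sup_x|J_n^*(x)-J_n(x)|\to_p0$ for all choices of $F$ and $T$ if and only if*

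$$m=o\big(n/\sqrt{\log n}\big).$$

*In that case the same holds for the joint distribution function of any fixed number of such statistics.*

*Remark 1.* No moments, smoothness, symmetry or limit law are required. When $m=o(n)$, necessity in (ii) is shown by the uniform population and the single sequence of statistics $-T_m$, where

$$T_m(x)^2=\sum_{1\le k\le(\log m)/10}4^km\,\big(G_x(4^{-k})-4^{-k}\big)_+^2\tag{4}$$

and $G_x$ is the empirical distribution function of $x_1,\ldots,x_m$. We have not determined the limiting worst error when $m\sqrt{\log n}/n$ has a positive finite limit.

*Example 3.* For $m\sim n/(\log n)^{3/4}$, each preassigned monotone statistic is resampled correctly. Nevertheless $D_n\to1$ a.s.

Finally, the limit $n/\log n$ on simultaneous estimation applies to every method, including resampling without replacement. Lower sets of $\mathbb R^m$ are defined in the obvious way.

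**Theorem 4.** (i) *For $j\le m$ let $\hat F_j$ be the empirical measure of $n$ independent observations from a distribution $F_j$ on the line. The $m$ samples may depend on each other in any way. Then*

$$E\sup_A\Big|\bigotimes_j\hat F_j(A)-\bigotimes_jF_j(A)\Big|\le K\Big(\frac{m\log2m}{n}\Big)^{1/2}.$$

(ii) *Suppose the samples are independent, or that all $F_j$ coincide and there is just one sample. For any estimator used in place of $\bigotimes\hat F_j$, the supremum of this (outer) expectation over the populations is at least $c\min\{1,(m\log(2m)/n)^{1/2}\}$.*

## 2. Proofs

We use three results from the case $m=1$. The first is Lemma 1 of Wellner (1978):

$$P\Big(\sup_{t\ge s}\frac{\Gamma_n(t)}t\ge\lambda\Big)\le e^{-nsh(\lambda)}\ \ (\lambda\ge1),\qquad P\Big(\inf_{t\ge s}\frac{\Gamma_n(t)}t\le\lambda\Big)\le e^{-nsh(\lambda)}\ \ (0<\lambda\le1).\tag{5}$$

Put $\ell_n=n^{-1}\log_2n$. By Kiefer (1972), for each $s>0$,

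$$\limsup\frac{\Gamma_n(s\ell_n)}{s\ell_n}=\beta_s^+,\qquad\liminf\frac{\Gamma_n(s\ell_n)}{s\ell_n}=\beta_s^-\qquad\text{a.s.}\tag{6}$$

By Csáki (1977) on $[\ell_n,1-\ell_n]$, and by monotonicity elsewhere,

$$\sup_t\frac{|\Gamma_n(t)-t|}{(t(1-t)\ell_n)^{1/2}+\ell_n}=O(1)\qquad\text{a.s.}\tag{7}$$

Two elementary observations will also be useful. Cylinder sets show that $R_n^+$, $-R_n^-$ and $D_n$ increase with $m$. Between lower sets $A\subset A'$ there are lower sets of every intermediate volume, namely $A\cup(A'\cap\{x_1\le t\})$.

*Proof of Lemma 1.* Raising a distribution function raises the integral of every bounded nonincreasing function. Applying this to one coordinate at a time gives the first assertion.

Take $f^+$ left continuous and $f^-$ right continuous, and call their intervals of constancy *cells*. Each cell of $f^\pm$ has the same mass under $\Gamma_n$ as under $f^\pm$. The sets $\{\Lambda^+>\lambda\}$ and $\{\Lambda^-<\lambda\}$ are lower sets and are unions of products of cells. The respective inequalities are therefore equalities on these sets, which proves the rest. □

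*Proof of Lemma 2.* Reflection in $1/2$ exchanges the slopes, so let $f=f^+$.

If $\{f>1+u\}=[0,t]$, then $\Gamma_n(t)\ge(1+u)t$. If $\{f<1-u\}=(1-t',1]$, this interval has $\Gamma_n$-mass at most $(1-u)t'$. Apply (5) to the sample and to its reflection, and use $h(1\pm u)\ge u^2/3$. This gives $E|B(u)|\le K/(nu^2)$.

Next, $\int_{\{f>3/2\}}f\ge s$ implies $\sup_{t\ge2s/3}\Gamma_n(t)/t\ge3/2$. So this integral has mean at most $K/n$, and (i) follows. Using (7) in place of (5) gives $t+t'=O(\ell_n/u^2)$ uniformly in $u$, and $\int_{\{f>3/2\}}f=O(\ell_n)$. This proves (ii).

For (iii), let $\nu$ be a finitely supported law on $(0,1]$ whose concave majorant has slope $f$. As in Lemma 1,

$$H(\nu):=\int\phi(f-1)=\max_v\Big\{2\int v\,d(\nu-I)-\int v^2\Big\},\tag{8}$$

where $v$ ranges over nonincreasing functions with $|v|\le1/2$. A maximizer is $f-1$ truncated at $\pm1/2$, and it satisfies $\int v^2\le H(\nu)$. Write $H_n=H(\Gamma_n)$. We first show that

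$$\|nH_n-\log n\|_4\le K(\log n)^{1/2}.\tag{9}$$

Put $N=n+1$ and $\nu=(n\Gamma_n+\delta_1)/N$. By (8), $|NH(\nu)-nH_n|\le K$.

We use the following representation (Sparre Andersen, 1954; Groeneboom and Pyke, 1983; Abramson and Pitman, 2011). As an unordered collection, the faces of the majorant of $\nu$ have heights $k_i/N$ and widths $G_i/G$. Here the $k_i$ are the cycle lengths of a uniform random permutation of $N$ objects. Given these, the $G_i$ are independent gamma variables of shapes $k_i$, and $G=\sum G_i$. Thus, with $g_i=NG_i/G$,

$$NH(\nu)=\sum_ig_i\,\phi(k_i/g_i-1).$$

Separating the cases $|g-k|\le k/3$ and $|g-k|>k/3$ gives

$$|g\phi(k/g-1)-(g-k)^2/k|\le K|g-k|^3/k^2 .$$

Condition on the cycles. Since $g_i$ is independent of $G$, for $p\le12$ we have

$$\|g_i-k_i\|_p\le\|G_i-k_i\|_p\le Kk_i^{1/2},\qquad\|G_i-g_i\|_p\le Kk_iN^{-1/2}.$$

Hence $NH(\nu)$ differs from $\sum(G_i-k_i)^2/k_i$, in conditional $L^4$ norm, by at most

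$$K\sum_i\big\{k_i^{-1/2}+(k_i/N)^{1/2}\big\}.$$

The joint factorial moments of the cycle counts are at most those of independent Poisson variables with means $1/k$, $k\le N$. So the last sum has bounded fourth moment.

The variables $(G_i-k_i)^2/k_i$ are conditionally independent, with mean 1 and bounded moments. Their number is distributed as a sum of independent Bernoulli variables with means $1/j$, $j\le N$. This proves (9).

Now let $n_k=[\alpha^k]$ with $1<\alpha<2$. By (8), $H_n$ is a reverse submartingale. Doob's inequality, (9) and the Borel–Cantelli lemma give

$$n_kH_{n_k}\sim\log n_k,\qquad\limsup nH_n/\log n\le\alpha\qquad\text{a.s.}$$

If $v$ is the maximizer at time $n_k$, then for $n_k\le n\le n_{k+1}$,

$$nH_n\ge(2n_k-n)H_{n_k}+2\sum_{n_k<i\le n}\Big(v(\xi_i)-\int v\Big).$$

Condition on the first $n_k$ observations. On $\{n_kH_{n_k}\le2\log n_k\}$ the last sum has bounded independent terms and variance $O(\log n_k)$. Bernstein's maximal inequality makes it $o(\log n_k)$ a.s., uniformly over the block. Thus $\liminf nH_n/\log n\ge2-\alpha$. Let $\alpha\downarrow1$. □

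The next lemma is deterministic. Fix a sample sequence satisfying (ii) and (iii) of Lemma 2 for both slopes. The index $n$ may run through any subsequence, and $w_n$ refers to the slope under discussion.

**Lemma 3.** (a) *If $\sigma_n\to\sigma\in(0,\infty)$, the law of $\log\Lambda^\pm$ under $I^m$ tends to $N(-\sigma^2/2,\sigma^2)$.*

*For (b) and (c), suppose $\varepsilon\le a$, $\sigma_n\to0$ and $2\sigma_n^2\log(1/a)\to\theta^2<\infty$.*

(b) *For $\lambda>e^\theta$ and $0<\lambda<e^{-\theta}$ respectively, and all sufficiently small fixed $u>0$,*

$$\int(\Lambda^+-\lambda)_+\le m\int(f^+-\lambda)_++o(a+mw_n(u)),$$

$$\int(\lambda-\Lambda^-)_+\le m\int(\lambda-f^-)_++o(a+mw_n(u)).$$

(c) *Suppose also that $\theta>0$ and that $mw_n(u)=O(a)$ for each $u>0$. For every $q>0$ there are lower sets $C_n^\pm$ with*

$$|C_n^\pm|\sim qa,\qquad\Gamma_n^m(C_n^\pm)\sim e^{\pm\theta}qa.$$

*If $B_n\subset[0,1]$ and $m(|B_n|+\Gamma_n(B_n))=O(a)$, the part of $C_n^\pm$ having a coordinate in $B_n$ has mass $o(a)$ under both $I^m$ and $\Gamma_n^m$.*

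*Proof.* Drop the superscripts, and let $Q$ have density $\Lambda$. Put $\delta=\varepsilon^{1/10}$. Since $\varepsilon=O(1/\log n)$, Lemma 2 gives $mw_n(\delta)=o(\varepsilon^{1/2})$. So under both $I^m$ and $Q$, two or more coordinates lie in $B(\delta)$ with probability $o(\varepsilon)$.

Truncate $f$ at $1\pm\delta$, let $y$ be the logarithm of the result, and put $S=\sum_jy(x_j)$. If at most one coordinate lies in $B(\delta)$ and none lies in $B(u)$, where $u\le1/2$, then

$$|\log\Lambda-S|\le2u.\tag{10}$$

Let $s_n^2=m\int\min\{(f-1)^2,\delta^2\}\le(1+o(1))\sigma_n^2$. Expand the logarithm off $B(\delta)$, and use $\int(f-1)=0$ and $mw_n(\delta)\to0$. The means of $S$ under $I^m$ and $Q$ are then $-s_n^2/2+o(1)$ and $s_n^2/2+o(1)$. Both variances are at most $(1+o(1))\sigma_n^2$, because $\delta^2mw_n(\delta)=o(\sigma_n^2)$.

If $\varepsilon\ge(\log n)^{-2}$, then

$$n\int\big[\phi(f-1)-\min\{(f-1)^2,\delta^2\}\big]\le n\int_\delta^{1/2}2u\,w_n(u)\,du+nw_n(1/2)=O((\log_2n)^2).$$

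In that case $s_n^2$ and the variance of $S$ under $I^m$ are both asymptotic to $\sigma_n^2$. Since $|y|\le2\delta$, and $\log\Lambda=S$ with probability tending to 1, Lindeberg's theorem proves (a).

In (b) and (c) we have $\delta\log(1/a)\to0$. Bernstein's inequality therefore gives

$$I^m(|S|>\eta)+Q(|S|>\eta)=o(a)\qquad\text{for each }\eta>\theta.\tag{11}$$

For (b), choose $\eta>\theta$ and $u$ with $\eta+2u<|\log\lambda|$. By (10) and (11), points with no coordinate in $B(u)$ contribute $o(a)$ to the integrals. Write $\Lambda=f(x_1)\Lambda'$. The remaining points contribute to the first integral at most

$$m\int_{\{x_1\in B(u)\}}(f(x_1)\Lambda'-\lambda)_+\le m\int(f-\lambda)_++mw_n(u)\|\Lambda'-1\|_1 .$$

The Hellinger bound gives $\|\Lambda'-1\|_1^2\le4m\int(\sqrt f-1)^2=O(\sigma_n^2)\to0$. The second integral is treated identically.

In (c), $\theta>0$ forces $a\to0$ and $\varepsilon\ge(\log n)^{-2}$. Let $1-\Phi(z)=qa$, and put

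$$C_n^\pm=\{\pm(S-ES)>z(\operatorname{Var}S)^{1/2}\},$$

with moments taken under $I^m$. These are lower sets, and their thresholds for $\pm S$ tend to $\theta$.

For independent summands bounded by $2\delta$, the standardized tail at $z$ is asymptotic to $1-\Phi(z)$ provided $z^3\delta/(\operatorname{Var}S)^{1/2}\to0$ (Feller, 1943). This condition holds here, so $|C_n^\pm|\sim qa$.

Functions of the cells have the same law under $\Gamma_n^m$ and $Q$. Under either $I^m$ or $\Gamma_n^m$, the part of $C_n^\pm$ with a coordinate in $B_n$ thus has mass at most

$$m\Pr(x_1\in B_n)\,\Pr(|S-y(x_1)|>\theta/2)=o(a).$$

Take $B_n=B(u)$ and use (10) and (11). Outside a set of mass $o(a)$ under both $I^m$ and $Q$, points of $C_n^\pm$ satisfy $|\log\Lambda\mp\theta|\le\eta-\theta+2u+o(1)$. Since $\Gamma_n^m(C_n^\pm)=Q(C_n^\pm)$, letting $\eta\downarrow\theta$ and $u\downarrow0$ finishes the proof. □

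*Proof of Theorem 2.* Lemma 1 gives, for all $\lambda>0$,

$$R_n^+\le\lambda+a^{-1}\int(\Lambda^+-\lambda)_+,\qquad R_n^-\ge\lambda-a^{-1}\int(\lambda-\Lambda^-)_+.\tag{12}$$

We begin with (ii), for $0<\sigma<\infty$. By Lemma 3(a), $\Lambda^\pm$ converges in law to a lognormal variable of mean 1. It is uniformly integrable, since it too has mean 1. Hence

$$D_n=\max_\pm\int(\Lambda^\pm-1)_+\to2\Phi(\sigma/2)-1.$$

In (12) take for $\lambda$ the upper, respectively lower, $a_0$-quantile of the limit law. This gives the stated values as bounds. The extremal sets of Lemma 1 at slightly less extreme levels show that the bounds are attained. The cases $\sigma=0$ and $\sigma=\infty$ follow by monotonicity in $m$.

For (i), note that $mw_n(u)=O(a)$ a.s. We claim that for $r>0$,

$$\limsup\ \ell_n^{-1}\sup_t\big\{\pm(\Gamma_n(t)-\lambda^\pm(r)t)\big\}\le1/r\qquad\text{a.s.}\tag{13}$$

By (7), only $t=O(\ell_n)$ matters. Convex duality gives

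$$\pm(b-\lambda^\pm(r))\le h(b)/r\qquad(b\ge0),\tag{14}$$

with equality at $b=e^{\pm r}$. Since $sh(\beta_s^\pm)\le1$, (6) proves the bound at $t=s\ell_n$ for each rational $s$. Monotonicity of $\Gamma_n$ between the points of a fine grid gives (13).

Now combine (12), Lemma 3(b), Lemma 1 for $m=1$, and (13). For every $r>r^\pm$, the number

$$\lambda^\pm(r)\pm1/(dr)$$

bounds $\limsup R_n^+$ from above, respectively $\liminf R_n^-$ from below. Here $d=\infty$ is allowed. The derivative of this number in $r$ is $\pm(h(e^{\pm r})-1/d)/r^2$. So the best bound is $\beta^\pm(d,\theta)$, or $e^{\pm\theta}$ when $d=\infty$.

If $d=\infty$, the bound is approached by $C_n^\pm$ with $q=2$, or by the whole cube if $\theta=0$.

Let $d<\infty$. For $p>0$ put $A_n=\{\min_jx_j\le pd\ell_n\}$. Then $|A_n|\sim pa$. By (6), almost surely $\Gamma_n^m(A_n)/a\to p\beta_{pd}^\pm$ along a subsequence. Letting $p\downarrow1$ settles the first case in the definition of $\beta^\pm(d,\theta)$.

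In the second case take $b=e^{\pm r^\pm}$ and $p=1/(dh(b))<1$, so that $\beta_{pd}^\pm=b$. Choose $q>1-p$. By Lemma 3(c), $A_n\cap C_n^\pm$ has mass $o(a)$ under both measures. So $A_n\cup C_n^\pm$ eventually has volume at least $a$, and along the subsequence its ratio tends to $(pb+qe^{\pm\theta})/(p+q)$. As $q\downarrow1-p$, the equality case of (14) turns this into $e^{\pm\theta}\pm1/(dr^\pm)$. □

*Proof of Theorem 1.* Under (2), Lemma 3(b) applies with $\theta=0$. Take $\lambda>1$ in the first inequality of (12) and $\lambda<1$ in the second. For small $u$, both integrals are $O(mw_n(u))+o(a)$. By Lemma 2, $mw_n(u)/a\to0$ in probability, and almost surely if $c_n\to\infty$. This proves sufficiency in both parts.

For necessity, choose $t$ so that $A=\{\min_jx_j\le t\}$ has volume $a$. Then

$$P(\Gamma_n^m(A)=0)=(1-a)^{1/\varepsilon}\ge4^{-a/\varepsilon}.\tag{15}$$

Hence $a/\varepsilon\to\infty$ is necessary.

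Assume this, and suppose $\sigma_n^2\log(1/a)$ stays away from zero along a subsequence. By decreasing $m$ we may make it converge to a positive finite limit. We may also assume that $a_n$ converges. If its limit is positive, the proof of Theorem 2(ii) shows that $R_n^+$ has a limit greater than 1. If $a_n\to0$, pass to a further subsequence on which $mw_n(u)=o(a)$ a.s. for all $u$. Then Lemma 3(c) gives $\liminf R_n^+>1$. So (2) is necessary.

Finally, suppose (2) holds and $c_n\le d<\infty$ for all large $n$. The sets $\{\min_jx_j\le2d\ell_n\}$ eventually have volume at least $a$, and $m\ell_n\to0$. By (6), $\liminf R_n^-\le\beta_{2d}^-<1$ a.s. □

For Theorem 3 we separate variance from bias. Write $p_n(A)=E\,\Gamma_n^m(A)$. The variance is handled by the variance drop argument of Hoeffding (1948) and Madiman and Barron (2007).

**Lemma 4.** $\operatorname{Var}\Gamma_n^m(A)\le\varepsilon\,p_n(A)$.

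*Proof.* Let $\iota=(\iota_1,\ldots,\iota_m)$ be uniform on $\{1,\ldots,n\}^m$, and put $g_\iota=1_A(\xi_{\iota_1},\ldots,\xi_{\iota_m})$. Write $g_\iota=\sum_Dg_{\iota,D}$ for its orthogonal Hoeffding decomposition. The term $g_{\iota,D}$ vanishes unless $D\subset\{\iota_1,\ldots,\iota_m\}$. For nonempty $D$ this event has probability at most $\varepsilon$. By the Cauchy–Schwarz inequality, $\|E_\iota g_{\iota,D}\|_2^2\le\varepsilon E_\iota\|g_{\iota,D}\|_2^2$. Sum over nonempty $D$. □

The bias comes from ties. To bound it, we enclose the ordered resample between two configurations whose laws are close to that of an ordered uniform sample.

**Lemma 5.** *If (3) holds and $\varepsilon\ge(\log n)^{-2}$, then $p_n(A)=(1+o(1))|A|+o(a)$ uniformly over lower sets.*

*Proof.* For large $n$ we have $\varepsilon\le(\log n)^{-1/2}$ and $a\ge(\log n)^{-2}$. Call an event *negligible* if its probability is $o(a)$.

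*Step 1: spacings.* Let $\gamma$ be a standard gamma process, and represent the ordered $\xi$'s as $\gamma(i)/\gamma(n+1)$. With independent uniform variables $U_j$, put

$$\tilde X_j=\gamma((n+1)U_j)/\gamma(n+1),\qquad j\le m.$$

Round all the numbers $(n+1)U_j$ up, or round them all down. Each operation gives a vector whose law is within $\varepsilon$ in total variation of that of a resample. Hence $|P(\tilde X\in A)-p_n(A)|\le\varepsilon=o(a)$.

By exchangeability we may replace $1_A$ by its average $\psi$ over permutations of the coordinates, and then put $\tilde X$ in increasing order. The function $\psi$ is nonincreasing and takes values in $[0,1]$.

An ordered configuration is determined by its $m+1$ spacings, given up to a common factor. Divide the spacings into a left string of length $m_1=[(m+1)/2]$ and a right string of length $m_2=m+1-m_1$. Number each string from its end of $[0,1]$ towards the middle. Independent standard exponential spacings give an ordered uniform sample.

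For $i=1,2$ let $\tau_j^i$ be partial sums of standard exponential variables and let $\gamma^i$ be gamma processes, all independent. The ordered $\tilde X$ may be represented by strings with partial sums

$$\tilde S_j^i=\frac\varepsilon r\,\gamma^i(r\tau_j^i/\varepsilon),\qquad r=\frac{\varepsilon(n+1)}{\tau_{m_1}^1+\tau_{m_2}^2}.$$

We now omit $i$ where possible.

Outside a negligible event, $|r-1|\le\rho:=n^{-2/5}$. A centered gamma variable of shape $x$ has sixth moment at most $K(x+x^3)$. So for fixed $r$ in this range,

$$E(\gamma(rx)-r\gamma(x))^6\le K(\rho x+\rho^3x^3).$$

Condition on the $\tau$'s, apply Markov's inequality and sum over $j$. Since $\sum_{j\le m}j^{-3}(\rho j/\varepsilon+\rho^3j^3/\varepsilon^3)=o(a)$, outside a negligible event

$$|\tilde S_j-\varepsilon\gamma(\tau_j/\varepsilon)|\le\varepsilon\sqrt j\qquad\text{for all }j.\tag{16}$$

*Step 2: coupling the increments.* The walk $\varepsilon\gamma(\tau_j/\varepsilon)$ has independent increments distributed as $Y=\varepsilon\gamma(\tau_1/\varepsilon)$. The variable $N=\lceil\tau_1/\varepsilon\rceil$ is geometric with parameter $q=1-e^{-\varepsilon}$. Therefore $\zeta=q\gamma(N)$ is standard exponential.

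The variable $\Delta=(Y-\zeta)/\varepsilon$ is centered. It satisfies $|\Delta|\le\zeta+\zeta'$, where $\zeta'=\gamma(N)-\gamma(N-1)$ is standard exponential. So each moment of $\Delta$ is bounded uniformly in $\varepsilon$.

Moreover $\zeta\ge q\gamma(N-1)$. The latter variable is independent of $\zeta'$, and $P(q\gamma(N-1)\wedge1<x)\le q+x$. Treating the terms $\zeta$ and $\zeta'$ separately, we get

$$P(\varepsilon|\Delta|>u(\zeta\wedge1))\le K\varepsilon/u\qquad(0<u\le1).\tag{17}$$

On an enlarged space, write the increments of the two walks as $\zeta_j+\varepsilon\Delta_j$, using independent copies of $(\zeta,\Delta)$. Put $S_j=\zeta_1+\cdots+\zeta_j$.

Choose $\kappa$ with $2^{\kappa+1}\le m_1<2^{\kappa+2}$. Cut each string into blocks $\mathcal J_k=[2^k,2^{k+1})$ for $0\le k<\kappa$, and $\mathcal J_\kappa=[2^\kappa,m_i]$. Define

$$Z_k=2+2^{-k/2}\max_{j\in\mathcal J_k}\Big|\sum_{l\in\mathcal J_k,\ l\le j}\Delta_l\Big|.$$

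These variables are independent, and each of their moments is uniformly bounded. On the event (16),

$$|\tilde S_j-S_j|\le\varepsilon\sum_{l\le k}2^{l/2}Z_l\qquad(j\in\mathcal J_k).\tag{18}$$

Put $\bar Z_k=Z_k$ if $\max_{l\ge k}Z_l\le(\log n)^{1/4}$ and $\sum_{l\ge k}Z_l^2\le K_0\log n$. Otherwise put $\bar Z_k=0$. For a large constant $K_0$, moment inequalities show that $\bar Z_k=Z_k$ for all $k$, outside an event of probability $O((\log n)^{-3})$. That event is negligible.

*Step 3: moving the uniform sample past $\tilde X$.* The discrepancy in each block will be paid for by rescaling the preceding block. Give one string the sign $s=1$ and the other $s=-1$. Let

$$\eta=(\varepsilon/a)^{1/2}\to0,\qquad b=\varepsilon(m^{-1}\log n)^{1/2}.$$

In each string make three changes:

1. Replace $\zeta_1$ by $\zeta_1+s\eta(\zeta_1\wedge1)$.
2. For $1\le k<\kappa$, multiply the spacings in $\mathcal J_k$ by $1+3s\varepsilon2^{-k/2}\bar Z_{k+1}$.
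3. Multiply the whole string by $e^{sb}$.

Let $S_j^\circ$ be the partial sums after the first two changes. Write $\Sigma_k=\sum_{j\in\mathcal J_k}\zeta_j$ and

$$W=\sqrt2Z_1+\sum_{1\le k<\kappa}2^{(k+1)/2}Z_{k+1}1\{\Sigma_k<2^{k-1}\}.$$

Since $P(\Sigma_k<2^{k-1})\le e^{-c2^k}$, we have $EW\le K$. Also $W$ is independent of $\zeta_1$. Together with (17), this shows that

$$\eta(\zeta_1\wedge1)\ge\varepsilon(Z_0+W)$$

except with probability $K\varepsilon/\eta=o(a)$.

When $\Sigma_k\ge2^{k-1}$, the second change moves the sum of block $k$ by at least $\varepsilon2^{(k+1)/2}\bar Z_{k+1}$ in the direction $s$. The first change covers all the other terms of (18). Thus, outside a negligible event,

$$s(S_j^\circ-\tilde S_j)\ge0\qquad\text{for all }j\text{ in both strings.}\tag{19}$$

The third change takes care of the normalization. By Chebyshev's inequality, outside a negligible event $S_{m_i}=m/2+O(m^{2/3})$ and $\sum_k2^{-k/2}\Sigma_k\le K\sqrt m$. Then

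$$|S_{m_i}^\circ-\tilde S_{m_i}|\le\eta+K\varepsilon(\log n)^{1/4}\sqrt m=o(bm).$$

Both strings have sum $(1+o(1))m/2$, so the factors $e^b$ and $e^{-b}$ cancel to first order. The final total is therefore $(1+o(b))(\tilde S_{m_1}^1+\tilde S_{m_2}^2)$.

By (19), after division by the totals, the partial sums of the string with $s=1$ are at least those of $\tilde X$. The partial sums of the other string are at most those of $\tilde X$. The two assignments of signs thus give ordered configurations $X'$ and $X''$ with

$$X'\le\tilde X\le X''\quad\text{coordinatewise, outside a negligible event.}\tag{20}$$

*Step 4: the laws of $X'$ and $X''$.* Let $\mu_j$ be the multiplier of spacing $j$ in changes 2 and 3. The truncation of the $Z_k$ gives the sure bounds

$$\max_j|\mu_j-1|\le K\varepsilon(\log n)^{1/4},\qquad\sum_j(\mu_j-1)^2\le Kv,\qquad v:=\varepsilon^2\log n.\tag{21}$$

No multiplier depends on the first spacing of either string. Change 1 therefore alters the joint density by a factor $e^{O(\eta)}$, uniformly, and it is enough to consider the vector $z_j=\mu_j\zeta_j$.

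Represent each $\Delta_j$ as a function of $\zeta_j$ and an independent uniform mark, and condition on the marks. List each string from the middle outwards. Then $\mu_j$ is a function of the earlier $\zeta$'s, hence by induction of the earlier $z$'s. The density $\mathcal L$ of $z$ relative to independent standard exponentials satisfies

$$\log\mathcal L=\sum_j\{(1-\mu_j^{-1})z_j-\log\mu_j\}.$$

Under the reference law this is $\sum(1-\mu_j^{-1})(z_j-1)+O(v)$. Under the law of $z$ it is $\sum(\mu_j-1)(\zeta_j-1)+O(v)$. In each case the sum is a martingale $M$.

We have $Ee^{t(\zeta-1)}\le e^{t^2}$ for $|t|\le1/2$. Take $\lambda=(v^{-1}\log(1/a))^{1/2}$. By (21), $\lambda\max_j|\mu_j-1|\to0$, and so

$$Ee^{\pm\lambda M}\le e^{K\lambda^2v}=a^{-K}.$$

By (3), $x_n:=(v\log(1/a))^{1/4}\to0$. Hence, under both laws,

$$P(|M|>x_n)\le2a^{1/x_n-K}=o(a).$$

Thus $\mathcal L=1+o(1)$ outside a set that is negligible under both laws. It follows that $E\psi(X')$ and $E\psi(X'')$ both equal $(1+o(1))|A|+o(a)$, uniformly in $A$. Now (20) completes the proof. □

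*Proof of Theorem 3.* By (15), the first condition in (3) is necessary. Assume it. By Lemma 4, for $|A_n|\ge a$,

$$\Gamma_n^m(A_n)/|A_n|\to_p1\quad\Longleftrightarrow\quad p_n(A_n)/|A_n|\to1.\tag{22}$$

On a subsequence with $\varepsilon\le(\log n)^{-2}$, condition (2) holds, because $\log(1/a)\le\log(1/\varepsilon)$ eventually. Sufficiency of (3) therefore follows from Theorem 1 and Lemma 5.

Conversely, suppose $\varepsilon^2\log n\log(1/a)$ stays away from zero along a subsequence. Eventually $a\ge\varepsilon\ge1/\log n$ there. Put $t_k=4^{-k}$ and $L=[(\log m)/10]$. For a Brownian bridge $\mathbb B$ let

$$V=\Big(\sum_{k\le L}\mathbb B(t_k)_+^2/t_k\Big)^{1/2}.$$

A resample has empirical distribution function $G_m\circ\Gamma_n$, where $G_m$ comes from an independent uniform sample. In terms of the two empirical processes $\alpha_m'$ and $\alpha_n$,

$$\sqrt m\,(G_m(\Gamma_n(t))-t)=\alpha_m'(\Gamma_n(t))+\sqrt\varepsilon\,\alpha_n(t).$$

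By Komlós, Major and Tusnády (1975), a uniform empirical process of size $k$ can be coupled to a bridge with uniform error at most $K\log k/\sqrt k$, except with probability $k^{-2}$. Use this for both processes, together with the modulus of continuity of the bridge. The last display is then uniformly within $n^{-1/5}$ of $\sqrt{1+\varepsilon}$ times a bridge, except with probability $O(1/n)$.

Since $\sum_{k\le L}t_k^{-1}\le2m^{0.14}$, the statistic (4) can be coupled to within $n^{-1/10}$ of $V$ for a uniform sample, and of $\sqrt{1+\varepsilon}\,V$ for a resample. The exceptional probabilities are again $O(1/n)$.

The covariances of the variables $\mathbb B(t_k)/\sqrt{t_k}$ lie between $0$ and $2^{-|k-l|}$. So $V$ is a $\sqrt3$-Lipschitz function of a standard Gaussian vector. Also $EV^2\ge3L/8$. Thus the number $r$ defined by $P(V>r)=a$ is at least $\sqrt L/2$ for large $n$.

The set $A=\{T_m>r+n^{-1/10}\}$ is a lower set with $|A|\le a+O(1/n)$. The Gaussian isoperimetric inequality (Borell, 1975) gives $P(V>r-u)\ge\Phi(\Phi^{-1}(a)+u/\sqrt3)$ for $u>0$. Therefore

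$$p_n(A)\ge P\big(V>r-\varepsilon\sqrt L/8\big)-O(1/n)\ge\Phi\big(\Phi^{-1}(a)+c\varepsilon\sqrt{\log n}\big)-O(1/n).\tag{23}$$

Now $(\log\Phi)'(-y)\ge c(1+y)$ for $y\ge-1/2$, and $1+|\Phi^{-1}(a)|\ge c\sqrt{\log(1/a)}$. So $p_n(A)/a$ has lower limit greater than 1. If $|A|<a$, enlarge $A$ to a lower set of volume $a$. The right side of (22) fails for the resulting sets. □

*Proof of Corollary 1.* Apply the quantile transformation. For $0<s<1$ let $x_s$ be the smallest $s$-quantile of $J_n$. Choose a lower set $A(s)$ of volume $s$ between $\{T<x_s\}$ and $\{T\le x_s\}$. Let $A(0)$ be empty and $A(1)$ the cube.

(i) Fix $\eta>0$ and put $s_k=\min\{a(1+\eta)^k,1\}$, stopping at 1. Theorem 3 and (22) give $p_n(A(s_k))/s_k\to1$ uniformly in $k$. By Lemma 4,

$$\sum_kP\big(|\Gamma_n^m(A(s_k))-p_n(A(s_k))|>\eta s_k\big)=O(\varepsilon/a)\to0.$$

Every set $\{T\le x\}$ of volume at least $a$ lies between two consecutive $A(s_k)$. This proves (i).

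(ii) If $\varepsilon\sqrt{\log n}\to0$, then (3) holds for some $a_n\to0$. Hence $\Gamma_n^m(A_n)-|A_n|\to_p0$ for every nonrandom sequence of lower sets; sets of volume below $a_n$ are handled by enlarging them.

Given $k$ statistics, intersect their sets $A(s)$, with each $s$ on a fixed grid of mesh $\eta$. These boundedly many lower sets bracket every event $\{T^1\le x_1,\ldots,T^k\le x_k\}$ to within volume $k\eta$. This proves sufficiency. Necessity follows from (15) and (23) with $a=1/2$. □

*Proof of Theorem 4.* (i) We may take the $F_j$ uniform and $u:=(m/n)^{1/2}\le1/2$. The first assertion of Lemma 1 holds with different samples in different coordinates. So it suffices to bound $E\|\bigotimes f_j-1\|_1$, where $f_j$ is either slope of sample $j$.

Let $g_j$ equal $1$ on the set $B_j(u)=\{|f_j-1|>u\}$ and $f_j$ elsewhere. Put $\tilde f_j=g_j/\int g_j$. By Lemma 2(i),

$$E\|f_j-\tilde f_j\|_1\le2E\int_{B_j(u)}|f_j-1|\le\frac K{nu},$$

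$$E\int(\tilde f_j-1)^2\le4\int_0^u2x\min\Big\{1,\frac K{nx^2}\Big\}dx\le\frac{K\log2m}n.$$

The first bound shows that replacing each $f_j$ by $\tilde f_j$ costs at most $K(m/n)^{1/2}$ in total. The second bounds the expected Kullback–Leibler divergence of $\bigotimes\tilde f_j$ from $I^m$ by $Km\log(2m)/n$. Pinsker's inequality finishes the proof.

(ii) We use the method of Assouad (1983). Let $L=\lceil\log(m+1)/\log4\rceil$ and $t_k=4^{-k}$, so that $1/t_L\le8m$. Restricting to cylinder sets if necessary, we may assume $mL\le n$.

Let $b_k$ be the tent function on $[t_k/2,3t_k/2]$ with height $\frac1{12}(t_k/n)^{1/2}$ at $t_k$. The supports are disjoint, $|b_k'|\le1/2$, and $\int(b_k')^2=1/(36n)$. For $\omega\in\{0,1\}^{m\times L}$ let $P_\omega$ be the product of the laws

$$F_j(t)=t+\sum_{k\le L}\omega_{jk}b_k(t).$$

In the one-sample problem all rows of $\omega$ are taken equal.

Changing one free bit changes the law of the data by less than $1/2$ in total variation. So under the uniform prior, any estimator of $\omega$ has expected Hamming error at least $mL/4$. By projection of the given estimator onto the family $\{P_\omega\}$, it suffices to prove

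$$\sup_A|P_\omega(A)-P_{\omega'}(A)|\ge c\,\mathrm{Ham}(\omega,\omega')\,(mLn)^{-1/2}.\tag{24}$$

By symmetry, assume that $\mathcal Z=\{(j,k):\omega_{jk}=1,\ \omega_{jk}'=0\}$ contains at least half of the differing positions. Put

$$S(x)=(mL)^{-1/2}\sum_{(j,k)\in\mathcal Z}t_k^{-1/2}\big(1\{x_j\le t_k\}-t_k\big).$$

Each coordinate contributes at most $K$ to $S$ in absolute value. Under any product of our marginals, $S$ has mean and variance bounded by $K$. The function $\Phi(S)$ is nonincreasing, so it is an average of indicators of lower sets.

Pass from $P_{\omega'}$ to $P_\omega$ one coordinate at a time. With the other coordinates integrated out, $\Phi(S)$ is a step function of $x_j$. Its only jumps are downward ones, at the points $t_k$ with $(j,k)\in\mathcal Z$. By Chebyshev's inequality each has size at least $c(mLt_k)^{-1/2}$. At each such point the marginal distribution function rises by $\frac1{12}(t_k/n)^{1/2}$. Summing over $\mathcal Z$ proves (24). □
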